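\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother

\begin{document}

\begin{center}
\textbf{\Large Edgeworth expansions of multi-sample bootstrap distributions without Cram\'er's condition: the worst-case remainder for typical sample sizes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.2truein
\begin{center}
\textbf{Abstract}
\end{center}
Wood (2025) extends Theorem 5.1 of Hall (1992), on Edgeworth expansions of bootstrap distributions, to vector-valued smooth functions of $k$ sample means. Every population is assumed to satisfy Cram\'er's condition. We determine the worst-case remainder when that condition is deleted, for comparable sample sizes and for populations with nonsingular covariances and all moments finite. It is governed by a rational index $\gamma\ge1$ of the Jacobian of the statistic, which we assume has full rank. The index exceeds $1$ precisely when no linear combination of the components of the statistic depends, to first order, on a single sample. If $\gamma>1$ then, for all but an arbitrarily small proportion of sample-size vectors, the one-term expansion has remainder $O_p(n^{-1+1/(2\gamma)})$, even for lattice data, and the Studentized bootstrap is second-order correct. For every such Jacobian we construct categorical populations, and smooth statistics depending on the sample sizes, for which this order is attained. No choice of comparable sample sizes improves it for all populations and statistics. We also give one fixed statistic for which the conclusion of Wood's theorem fails when its probability exponent is large.

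\section{Introduction}

Hall (1992, Theorem 5.1) justified Edgeworth expansions for the bootstrap distribution of a real-valued smooth function of a sample mean. Wood (2025) generalizes the theorem to a $q$-variate function of the means of $k$ samples of comparable sizes $n_1,\ldots,n_k$. With $n=n_1+\cdots+n_k$, the conclusion is that the expansion with $\nu\geq1$ correction terms has remainder $O(n^{-(\nu+1)/2})$, outside a set of samples of probability $O(n^{-\lambda})$. Each population must satisfy Cram\'er's condition, so counts and categorical data are excluded. Wood observes that this condition is much stronger than an Edgeworth expansion requires. We ask how much of the theorem survives if it is dropped altogether.

For one sample nothing survives beyond the normal approximation. A lattice population produces jumps of size $n^{-1/2}$ (Esseen, 1945), and the bootstrap loses its second-order accuracy (Singh, 1981). The weaker conditions of Booth et al.\ (1994), Angst and Poly (2017) and Song (2018) accordingly still exclude lattices. With several samples the position is different, because lattices with spacings $1/n_1,\ldots,1/n_k$ are usually not aligned.

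The closest earlier work is that of Decrouez and Hall (2013), who studied this effect for a sum of $k\geq2$ scalar lattice means. They obtained a one-term expansion with remainder $o(n^{-1/2})$ under a condition on a ratio of two lattice spacings. The remainder becomes $O(n^{\epsilon-1})$, for every $\epsilon>0$, when that ratio is close enough to a suitable irrational number. Their bootstrap version is standardized using the original sample, so it too is linear in the resampled means. Decrouez and Hall (2014) applied the effect to confidence intervals for binomial and Poisson parameters.

Here we treat the general smooth function model, with any $k$ and $q$ and with vector populations that need be neither lattice nor smooth. We assume finite moments, nonsingular covariances and a Jacobian of full rank. The answer depends on the index $\gamma$ defined in (\ref{gamma}) below. If $\gamma=1$, the jumps of size $n^{-1/2}$ can persist for all sample sizes. If $\gamma>1$, Theorem 1 gives a remainder of order $n^{-1+1/(2\gamma)}$ for most sample-size vectors. Theorem 2 shows that this is the exact worst-case order, with no logarithmic gap. For a scalar statistic involving all $k$ samples the order is $n^{-1+1/(2k)}$, and for the full set of contrasts in a one-way layout it is $n^{-1/2-1/(2k)}$.

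There are two consequences. First, when $\gamma>1$, the Studentized bootstrap is second-order correct for most sample sizes, however discrete the data may be. Second, in the worst case no number of samples restores even the case $\nu=1$ of Wood's theorem, and the rate of Decrouez and Hall does not extend to the smooth function model.

The results are stated in Section 2, and Section 3 collects the definitions used in the proofs. The main obstacle is to decide when a lattice, whose $k$ blocks are scaled separately, meets a thin neighbourhood of a subspace. This is settled by Proposition 1 in Section 4, using the non-divergence theorem of Kleinbock and Margulis (1998). In Section 5 we turn the proposition into a substitute for Cram\'er's condition. The theorems are proved in Sections 6 and 7, and Section 8 contains further discussion.

\section{Notation, assumptions and main results}

\subsection{Notation and assumptions}

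For $j=1,\ldots,k$, let $X_j\in\R^{d_j}$ be an observation from population $j$, with mean $\mu_j$ and characteristic function $\chi_j$. We assume throughout that \emph{$X_j$ has all moments finite and a positive definite covariance matrix}. The second requirement can be met by discarding coordinates that are affine functions of the others. Put $d=d_1+\cdots+d_k$, and partition each $x\in\R^d$ into blocks $x_j\in\R^{d_j}$.

Independent random samples of sizes $n_1,\ldots,n_k$ are drawn, and each is resampled with replacement. The stacked population, sample and resample means are $\mu$, $\bar X$ and $\bar X^*$. Probability and expectation given the samples are written $P^*$ and $E^*$. We call $(n_1,\ldots,n_k)$ a \emph{design}. For a fixed integer $\Lambda\ge2$ we consider designs in
\[
\mathcal D_N=\{N+1,\ldots,\Lambda N\}^k .
\]

Fix a $q\times d$ matrix $C=(C_1,\ldots,C_k)$ of rank $q$, where $C_j$ is $q\times d_j$, and a constant $a\geq1$. Let $\mathcal G$ be the class of Borel functions $g:\R^d\times\R^d\to\R^q$ with the following properties.
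\begin{itemize}
\item On the set where $\|x-\mu\|<1/a$ and $\|y-\mu\|<1/a$, we have $g(y;y)=0$, and the partial derivatives of $g(x;y)$ of orders $1$, $2$ and $3$ are continuous and bounded by $a$.
\item The Jacobian of $g$ with respect to $x$ at $(\mu;\mu)$ is $JC$, for some $q\times q$ matrix $J$ with $\|J\|,\|J^{-1}\|\le a$.
\end{itemize}
As in Wood (2025), the statistic and its bootstrap version are
\[
T=n^{1/2}g(\bar X;\mu)\qquad\textrm{and}\qquad T^*=n^{1/2}g(\bar X^*;\bar X).
\]
Our upper bounds are uniform over $\mathcal G$. Thus $g$ may depend on the design, as a Studentized multi-sample statistic does.

Put $S^*=n^{1/2}(\bar X^*-\bar X)$, and let $\hat V$ be its covariance matrix under $P^*$. Write $\phi_{0,V}$ for the $N(0,V)$ density. The one-term Edgeworth density $\psi$ of $S^*$ is the function with Fourier transform $\exp(-t^\top\hat Vt/2)\{1+E^*(it^\top S^*)^3/6\}$. We have $T^*=f(S^*)$, where
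\[
f(x)=n^{1/2}g(\bar X+n^{-1/2}x;\bar X).
\]
Let $\hat Cx+n^{-1/2}Q(x)$ be the second-order Taylor polynomial of $f$ at $0$, with $Q$ homogeneous of degree $2$. The one-term Edgeworth expansion of $T^*$ is the signed measure $\hat\Psi$ on $\R^q$ with Fourier transform
\begin{equation}
\int \exp(i\xi^\top\hat Cx)\left\{\psi(x)+in^{-1/2}\xi^\top Q(x)\,\phi_{0,\hat V}(x)\right\}dx .
\label{Psi}
\end{equation}
This is the usual formal expansion. Its density is $\phi_{0,\hat\Sigma}(1+n^{-1/2}\hat p)$, where $\hat\Sigma=\hat C\hat V\hat C^\top$ and $\hat p$ is a cubic polynomial. Using the populations in place of the samples gives the corresponding objects $\Psi$, $\Sigma$ and $p$ for $T$. We call $g$ \emph{Studentized} if $\Sigma=I_q$, and $\hat\Sigma=I_q$ whenever $\|\bar X-\mu\|<1/a$.

Following Wood (2025), let $\mathcal B$ be a class of Borel subsets of $\R^q$ that is closed under translations and satisfies
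\begin{equation}
\sup_{B\in\mathcal B}\int_{(\partial B)^\epsilon}\phi_{0,I_q}(x)\,dx=O(\epsilon),\qquad\epsilon\downarrow0,
\label{boundary}
\end{equation}
where $(\partial B)^\epsilon$ is the open $\epsilon$-neighbourhood of the boundary of $B$. The convex Borel sets form such a class (Bhattacharya and Rao, 1976). The remainders of interest are
\[
\Delta(g)=\sup_{B\in\mathcal B}|P(T\in B)-\Psi(B)|,\qquad
\hat\Delta(g)=\sup_{B\in\mathcal B}|P^*(T^*\in B)-\hat\Psi(B)| .
\]

Finally, define
\begin{equation}
\gamma=\min_{H}\ \frac{\sum_{j=1}^k\dim(C_j^\top H)}{\dim H},\qquad \beta=1-\frac1{2\gamma},
\label{gamma}
\end{equation}
where $H$ ranges over the nonzero linear subspaces of $\R^q$. The map $C^\top$ is injective and $C^\top H\subseteq\bigoplus_jC_j^\top H$, so $\gamma\ge1$. If this inclusion is an equality, then $C^\top H$ contains a nonzero vector supported on one block. Conversely, such a vector gives a one-dimensional $H$ with ratio $1$. Hence $\gamma>1$ if and only if there is no $\xi$ for which exactly one of the vectors $C_j^\top\xi$ is nonzero.

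Three examples are worth recording. If $q=1$, then $\gamma$ is the number of nonzero $C_j$. If every $C_j$ has rank $q$, then $\gamma=k$. In a one-way layout all the $d_j$ are equal and the range of $C^\top$ is $\{x:\sum_jx_j=0\}$. Any $k-1$ blocks then determine the remaining one, so $\dim H\le\sum_{j\ne i}\dim(C_j^\top H)$ for each $i$. Summing over $i$ gives $\gamma\ge k/(k-1)$, and $H=\R^q$ gives equality.

\subsection{The main results}

Put $W=1+n^{1/2}\|\bar X-\mu\|$, which is $O_p(1)$. An event is called \emph{negligible} if its probability is $O(n^{-\lambda})$ for every $\lambda>0$, uniformly over the designs under consideration.

\medskip
\noindent\textbf{Theorem 1}. \textit{Under the assumptions of Section 2.1, suppose that $\gamma>1$. There are positive constants $c$, $\alpha$ and $N_0$ such that, for $N\geq N_0$ and $1\le K\le N$, all but a proportion $cK^{-\alpha}$ of the designs in $\mathcal D_N$ have the following properties.}
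\begin{enumerate}
\item[(i)] \textit{$\Delta(g)\le cKn^{-\beta}$ for all $g\in\mathcal G$.}
\item[(ii)] \textit{Outside a negligible event, $\hat\Delta(g)\le cKWn^{-\beta}$ for all $g\in\mathcal G$.}
\item[(iii)] \textit{Outside the same event, every Studentized $g\in\mathcal G$ satisfies}
\[
\sup_{B\in\mathcal B}|P^*(T^*\in B)-P(T\in B)|\le cKWn^{-\beta}.
\]
\end{enumerate}

The exceptional designs depend on the populations and on $C$, but not on $g$. Since $\beta>1/2$, the choice $K=\log N$ gives a bootstrap error $o_p(n^{-1/2})$ for a proportion of designs tending to $1$.

The assumption $\gamma>1$ is needed for any improvement on $n^{-1/2}$. If $\gamma=1$, take $\xi$ with only $C_j^\top\xi$ nonzero, take $g(x;y)=C(x-y)$, and let $\xi^\top C_jX_j$ be a lattice variable. For every design, $\xi^\top T$ and $\xi^\top T^*$ are then supported on lattices with span of order $n^{-1/2}$. They have atoms of that order, which no continuous expansion can match on half-spaces.

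For the lower bound, fix a subspace $H$ attaining the minimum in (\ref{gamma}) and a unit vector $\xi_0\in H$. Let $O_j$ be a $d_j\times d_j$ orthogonal matrix whose first $\dim(C_j^\top H)$ columns span $C_j^\top H$. For $s\in[1,2]^k$ consider the categorical populations in which
\begin{equation}
X_j\ \textrm{is uniform on the set consisting of $0$ and the columns of $s_jO_j$.}
\label{pop}
\end{equation}
The statistics are
\[
g_b(x;y)=\frac{C(x-y)}{1+b^\top(x-y)},\qquad
g_\circ(x;y)=\{C+\xi_0(y-\mu)^\top\}(x-y),
\]
where $b\in\R^d$ and $\|b\|\le1/(6k^{1/2})$. All of them belong to $\mathcal G$ when $a$ is large enough.

\medskip
\noindent\textbf{Theorem 2}. \textit{Suppose that $\gamma>1$, that $\mathcal B$ contains all half-spaces or all balls, and that the populations are given by (\ref{pop}). There are positive constants $c$, $\alpha$ and $N_0$, not depending on $s$, such that for $N\geq N_0$ and $1\le K\le N$, all but a proportion $cK^{-\alpha}$ of the designs in $\mathcal D_N$ have the following properties.}
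\begin{enumerate}
\item[(i)] \textit{For some $b$ depending on the design, $\Delta(g_b)\ge n^{-\beta}/(cK)$ and, outside a negligible event, $\hat\Delta(g_b)\ge n^{-\beta}/(cK)$.}
\item[(ii)] \textit{The fixed statistic $g_\circ$ satisfies $P\{\hat\Delta(g_\circ)\ge n^{-\beta}/(cK)\}\ge n^{-d/2}/c$.}
\end{enumerate}
\textit{Moreover, take any sequence of designs, the $i$th lying in $\mathcal D_{N_i}$, with $N_i\to\infty$. For Lebesgue almost every $s$ there is a fixed $K$ such that (i) and (ii) hold for infinitely many members of the sequence.}

\medskip
Further Edgeworth terms are $O(n^{-1})$ on the events concerned, and $\beta<1$, so they cannot remove these errors. Taking $K=\log N$ in part (ii), we see that the conclusion of Wood's theorem fails for $g_\circ$, for every $\nu\ge1$ and $\lambda>d/2$, on a proportion of designs tending to $1$. Standardizing by $\hat\Sigma^{-1/2}$ does not help, because it maps half-spaces to half-spaces.

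\section{Definitions used in the proofs}

From now on $\gamma>1$ and $N$ is sufficiently large. The letter $c$ denotes a positive constant which may change from line to line. It does not depend on $N$, $K$, the design, the samples, $g$ or $B$.

\subsection{The set $\mathcal T$}

Let $M$ be the range of $C^\top$, and let $\Pi$ be the orthogonal projection of $\R^d$ onto $M$. Define
\[
w=N^{-1/(2\gamma)},\qquad U=N^{1/2}w,\qquad
\mathcal T=\{z\in\R^d:\ \|\Pi z\|\le U,\ \|z-\Pi z\|\le w\}.
\]
Note that $N^{1/2}U=N^\beta$. The shape of $\mathcal T$ has a simple explanation. The distribution of $CS^*$ involves the characteristic function of $S^*$ only on $M$. The Jacobian of $f$ differs from $JC$ by order $N^{-1/2}$, so for $f(S^*)$ all frequencies within an angle of that order from $M$ matter.

Fix $\delta>0$ so small that $L=N^\delta$ satisfies
\begin{equation}
L^2\le U\qquad\textrm{and}\qquad L^{2d+6}\le 1/w=N^{1-\beta}.
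\label{delta}
\end{equation}
Given $K\in[1,N]$, put $\eta=K^{-\delta}$. Then $1/L\le\eta\le1$ and $\eta^{-d}\le K$.

For $\theta\in(0,\infty)^k$, let $\Theta$ be the $d\times d$ matrix that multiplies block $j$ by $\theta_j$. Unless stated otherwise, the value of $\theta$ associated with a design is $\theta_j=n_j/N$.

\subsection{The event $\mathcal E$}

Fix an even integer $m_0\ge\max(4,1/\delta)$. Let $\mathcal E$ be the event that, in each sample, every raw joint moment of order at most $m_0$ is within $LN^{-1/2}$ of its population value. By the inequalities of Rosenthal and Markov, the complement of $\mathcal E$ is negligible.

On $\mathcal E$, the eigenvalues of $\hat V$ and of $\hat C\hat C^\top$ lie in $[1/c,c]$, and the coefficients of $Q$ and $\hat p$ are bounded. Rosenthal's inequality also gives $E^*\|S^*\|^{m_0}\le c$ on $\mathcal E$, so that
\begin{equation}
P^*(\|S^*\|>L)\le c/N .
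\label{tail}
\end{equation}

\section{Lattice points near a subspace}

\noindent\textbf{Proposition 1}. \textit{Let $G=\mathrm{diag}(G_1,\ldots,G_k)$ be block diagonal, with $\|G\|,\|G^{-1}\|\le b_0$. Call $\theta$ bad if $\eta\mathcal T$ contains a nonzero point of the lattice $\Theta G\Z^d$. There are constants $c,\alpha_0>0$, depending only on $C$, $\Lambda$ and $b_0$, such that}
\begin{enumerate}
\item[(a)] \textit{the bad $\theta\in[1/2,\Lambda]^k$ have Lebesgue measure at most $c\eta^{\alpha_0}$;}
\item[(b)] \textit{the proportion of designs in $\mathcal D_N$ with bad $\theta$ is at most $c\eta^{\alpha_0}$.}
\end{enumerate}

We first state the result from Kleinbock and Margulis (1998) that is needed. A continuous function $u$ is \emph{$(c_0,\alpha_0)$-good} on an open subset of $\R^k$ if, for each ball $I$ in that set and each $\epsilon>0$,
\[
\Leb\{\theta\in I:|u(\theta)|<\epsilon\}\le c_0\left(\epsilon/\sup\nolimits_I|u|\right)^{\alpha_0}\Leb(I).
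\]
By their Lemma 3.1 and Proposition 3.4, every point of $\R^k$ has a neighbourhood on which all maxima of finitely many absolute values of polynomials of degree at most $d$ are good, with common constants.

\medskip
\noindent\textbf{Theorem A} (Kleinbock and Margulis, 1998, Theorem 5.2). \textit{Let $I\subset\R^k$ be a ball, and let $\tilde I$ be the concentric ball with $3^d$ times the radius. Let $h:\tilde I\to GL_d(\R)$ be continuous, and let $0<\rho\le1/d$. Suppose that, for all $r\geq1$ and all linearly independent $m_1,\ldots,m_r\in\Z^d$, the function}
\begin{equation}
\theta\mapsto\|h(\theta)m_1\wedge\cdots\wedge h(\theta)m_r\|_\infty
\label{wedge}
\end{equation}
\textit{is $(c_0,\alpha_0)$-good on $\tilde I$ and has supremum at least $\rho$ on $I$. Then, for $0<\epsilon\le\rho$, the set of $\theta\in I$ for which $h(\theta)\Z^d$ contains a nonzero vector of maximum norm less than $\epsilon$ has measure at most $c(k,d)\,c_0(\epsilon/\rho)^{\alpha_0}\Leb(I)$.}

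\medskip
\noindent\textbf{Proof of Proposition 1}. Put $A=U^{-1}\Pi+w^{-1}(I_d-\Pi)$. We first show that $A$ multiplies $r$-dimensional volume by at least $1/c$ on every $r$-dimensional subspace of the form $\mathcal V=\bigoplus_j\mathcal V_j$, with $\mathcal V_j\subseteq\R^{d_j}$.

Write $\mathcal V\cap M=C^\top H'$. Then $C_j^\top H'\subseteq\mathcal V_j$ for each $j$, and (\ref{gamma}) gives $r\ge\gamma\dim H'$. So $\dim(\mathcal V\cap M)\le l$, where $l=\lfloor r/\gamma\rfloor<r$. Let $\sigma_1\ge\cdots\ge\sigma_r$ be the singular values of the restriction of $I_d-\Pi$ to $\mathcal V$. The kernel of this restriction is $\mathcal V\cap M$, so $\sigma_{r-l}>0$. The subspaces $\mathcal V$ of the stated form make up a compact set, and therefore $\sigma_{r-l}\ge1/c$ uniformly. The singular values of $A$ on $\mathcal V$ are
\[
\{U^{-2}(1-\sigma_i^2)+w^{-2}\sigma_i^2\}^{1/2}\ge\max(1/U,\ \sigma_i/w).
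\]
Their product is at least $c^{-1}w^{-(r-l)}U^{-l}=c^{-1}N^{(r/\gamma-l)/2}\ge1/c$, as claimed.

Now take $h(\theta)=A\Theta G$, and let $m_1,\ldots,m_r\in\Z^d$ be linearly independent. Unimodular row operations change their exterior product only by a sign. We may therefore assume that their first nonzero coordinates are in distinct positions. Let $j(i)$ be the index of the first nonzero block of $m_i$, and obtain $\bar m_i$ from $m_i$ by setting all other blocks to zero. The $\bar m_i$ are linearly independent integer vectors.

Expand $h(\theta)m_1\wedge\cdots\wedge h(\theta)m_r$ as a polynomial in $\theta$. Each term selects a block $j_i\ge j(i)$ from each $m_i$ and carries the monomial $\prod_i\theta_{j_i}$. This monomial equals $\prod_i\theta_{j(i)}$ only if $j_i=j(i)$ for all $i$. The coefficient of $\prod_i\theta_{j(i)}$ is therefore
\[
AG\bar m_1\wedge\cdots\wedge AG\bar m_r .
\]
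The vectors $G\bar m_i$ span a subspace of the form considered above, and their exterior product has norm at least $b_0^{-r}$. So this coefficient has norm at least $1/c$.

Cover $[1/2,\Lambda]^k$ by finitely many fixed balls $I$, so small that $\tilde I\subset(0,\infty)^k$ and all the functions (\ref{wedge}) are good on $\tilde I$. Norms on the polynomials of degree at most $d$ are equivalent, so each function (\ref{wedge}) has supremum at least $1/c$ on each $I$. Theorem A gives
\begin{equation}
\Leb\{\theta\in[1/2,\Lambda]^k:\ \|Az\|\le4\eta\ \textrm{for some nonzero}\ z\in\Theta G\Z^d\}\le c\eta^{\alpha_0}.
\label{KM}
\end{equation}
(If $\eta$ is too large for Theorem A to apply, (\ref{KM}) holds on increasing $c$.) Every $z\in\eta\mathcal T$ has $\|Az\|\le2\eta$, and (a) follows.

For (b), suppose that a design has bad $\theta$, with corresponding lattice point $z$. For $\theta'$ in the cube $\prod_j[\theta_j-1/N,\theta_j]$, put $z'=\Theta'\Theta^{-1}z$. This is a nonzero point of $\Theta'G\Z^d$, and
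\[
\|z'-z\|\le\|z\|/N\le2\eta U/N\le2\eta w .
\]
Thus $\|Az'\|\le4\eta$, and the whole cube lies in the set in (\ref{KM}). The cubes belonging to the designs in $\mathcal D_N$ tile $[1,\Lambda]^k$, which proves (b). \hfill$\square$

\section{A substitute for Cram\'er's condition}

Call a design \emph{regular} if
\begin{equation}
\max_{1\le j\le k}\{1-|\chi_j(v_j/\theta_j)|^2\}\ge L/N
\quad\textrm{for all}\ v\in\tfrac12\eta\mathcal T\ \textrm{with}\ \|v\|\ge LN^{-1/2}.
\label{regular}
\end{equation}
The first lemma reduces arbitrary populations to lattices. It uses symmetrization and averaging, in the manner of Hal\'asz (1977).

\medskip
\noindent\textbf{Lemma 1}. \textit{All but a proportion $c\eta^{\alpha_0}$ of the designs in $\mathcal D_N$ are regular.}

\medskip
\noindent\textbf{Proof of Lemma 1}. Let $X_j'$ be an independent copy of $X_j$. Let $Y_1,\ldots,Y_k$ be independent square matrices, where the $d_j$ rows of $Y_j$ are independent copies of $(X_j-X_j')^\top/(2\pi)$. Put $Y=\mathrm{diag}(Y_1,\ldots,Y_k)$. The support of $X_j-X_j'$ spans $\R^{d_j}$. Hence, for some $b_0$, the event $\Omega$ that $Y$ is invertible with $\|Y\|,\|Y^{-1}\|\le b_0$ has probability $p_0>0$.

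Suppose that (\ref{regular}) fails at $v$, and put $u=\Theta^{-1}v$. We have $1-|\chi_j(u_j)|^2=E[1-\cos\{u_j^\top(X_j-X_j')\}]$ and $1-\cos(2\pi x)\ge8\,\dist(x,\Z)^2$. It follows that
\[
E\,\dist(Yu,\Z^d)^2\le dL/(8N).
\]
By Markov's inequality there is probability at least $p_0/2$ that $\Omega$ occurs and $v$ lies within $c(L/N)^{1/2}$ of a point $z\in\Theta Y^{-1}\Z^d$. This point is nonzero, because $\|v\|\ge LN^{-1/2}$. It lies in $\eta\mathcal T$, because $c(L/N)^{1/2}\le\eta w/2$ by (\ref{delta}).

The indicator that a design is not regular is thus at most $2/p_0$ times the probability that $\Omega$ occurs and $\theta$ is bad for $G=Y^{-1}$. Average over the designs and apply Proposition 1(b) for each value of $Y$. \hfill$\square$

\medskip
Next we transfer (\ref{regular}) to the bootstrap. Define
\[
R=\frac{\eta NU}{2n^{1/2}},\qquad
\mathcal T_R=\{t\in\R^d:\ \|\Pi t\|\le R,\ \|t-\Pi t\|\le RN^{-1/2}\}.
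\]
Then $R\ge\eta N^\beta/c\ge LN^{1/2}/c$, by (\ref{delta}). Also $t\in\mathcal T_R$ if and only if $n^{1/2}t/N\in\frac12\eta\mathcal T$.

\medskip
\noindent\textbf{Lemma 2}. \textit{For a regular design there is an event $\mathcal E'\subseteq\mathcal E$, with negligible complement, on which $|E^*\exp(it^\top S^*)|\le e^{-L/8}$ for all $t\in\mathcal T_R$ with $\|t\|\ge L$.}

\medskip
\noindent\textbf{Proof of Lemma 2}. Let $\hat\chi_j$ be the empirical characteristic function of sample $j$, and put
\[
\mathcal U_j=\{u\in\R^{d_j}:\|u\|\le N,\ 1-|\chi_j(u)|^2\ge L/N\}.
\]
For fixed $u$, the quantity $1-|\hat\chi_j(u)|^2$ is $1-1/n_j$ times a $U$-statistic of degree $2$. Its kernel takes values in $[0,2]$ and has mean $1-|\chi_j(u)|^2$. By Hoeffding (1963, Section 5), the Laplace transform of the $U$-statistic is at most that of a mean of $\lfloor n_j/2\rfloor$ independent values of the kernel. For $u\in\mathcal U_j$, Chernoff's bound therefore shows that the $U$-statistic falls below half its mean with probability at most $e^{-L/32}$.

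Apply this at each point of an $N^{-2}$-net of $\mathcal U_j$ with at most $cN^{3d}$ points. On $\mathcal E$ the functions $|\hat\chi_j|^2$ are $c$-Lipschitz. So, outside a negligible event, $1-|\hat\chi_j(u)|^2\ge L/(4N)$ for all $j$ and all $u\in\mathcal U_j$.

For $t$ as in the lemma put $v=n^{1/2}t/N$. By (\ref{regular}), $v_j/\theta_j\in\mathcal U_j$ for some $j$. Hence
\[
|E^*\exp(it^\top S^*)|=\prod_j|\hat\chi_j(v_j/\theta_j)|^{n_j}\le\{1-L/(4N)\}^{N/2}\le e^{-L/8}.
\]
This proves the lemma. \hfill$\square$

\medskip
We now smooth $S^*$, by different amounts along $M$ and across it. Let $\kappa_0$ be a Schwartz probability density on $\R^d$ whose Fourier transform vanishes outside the unit ball. One example is the normalized squared modulus of the Fourier transform of a smooth function supported in the ball of radius $1/2$. Let $\kappa_1$ be the density proportional to $(1+\|z\|^2)\kappa_0(z)$. It is also Schwartz, and its Fourier transform also vanishes outside the unit ball.

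Let $Z_0$ and $Z_1$ have these densities and be independent of everything else. Put
\[
\zeta(z)=R^{-1}\{\Pi z+N^{1/2}(z-\Pi z)\}.
\]
Then $\|\zeta(z)\|\le N^{1/2}\|z\|/R\le\|z\|$, and the characteristic function of $\zeta(Z_i)$ vanishes outside $\mathcal T_R$. For $i=0,1$, let $\pi_i$ be the density of $S^*+\zeta(Z_i)$ under $P^*$, and let $\psi_i(y)=E\,\psi\{y-\zeta(Z_i)\}$, the expectation being over $Z_i$.

\medskip
\noindent\textbf{Lemma 3}. \textit{For a regular design, on $\mathcal E'$, we have $\int|\pi_i-\psi_i|\le cN^{-\beta}$ for $i=0,1$.}

\medskip
\noindent\textbf{Proof of Lemma 3}. For $\|t\|\le L$, Taylor expansion gives
\[
\log E^*\exp(it^\top S^*)=-\tfrac12t^\top\hat Vt+\tfrac16E^*(it^\top S^*)^3+O(L^4/N),
\]
and the cubic term is $O(L^3N^{-1/2})=o(1)$. On this ball, the characteristic function of $S^*$ therefore differs from the Fourier transform of $\psi$ by at most $cL^6/N$. On the rest of $\mathcal T_R$, which has volume at most $cN^d$, both are $O(e^{-L/8})$.

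Fourier inversion gives $\sup|\pi_i-\psi_i|\le cL^{d+6}/N$. The integral over $\|y\|\le2L$ is thus at most $cL^{2d+6}/N\le cN^{-\beta}$. Outside that ball, both $\pi_i$ and $|\psi_i|$ have mass at most $c/N$, by (\ref{tail}) and the rapid decay of $\psi$ and $\kappa_i$. \hfill$\square$

\section{Proof of Theorem 1}

Take $\alpha=\delta\alpha_0$. By Lemma 1 it suffices to consider a regular design, and we work on $\mathcal E'$. Step 1 identifies the image of $\psi$ under $f$, by a change of variable of the kind used by Bhattacharya and Ghosh (1978). Step 2 removes the smoothing.

\subsection{Step 1: change of variable}

\noindent\textbf{Lemma 4}. \textit{On $\mathcal E$ the following hold for all $g\in\mathcal G$ and $B\in\mathcal B$.}
\begin{enumerate}
\item[(a)] \textit{$\left|\int1_B\{f(x)\}\psi(x)\,dx-\hat\Psi(B)\right|\le cN^{-\beta}$.}
\item[(b)] \textit{$\Leb\{x\in I:f(x)\in(\partial B)^\epsilon\}\le c\epsilon$ for every $\epsilon>0$ and every unit cube $I$ contained in the ball $\|x\|\le4L$.}
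\end{enumerate}

\noindent\textbf{Proof of Lemma 4}. Put $\hat C^+=\hat C^\top(\hat C\hat C^\top)^{-1}$ and $\tilde Q=\hat C^+Q$, and define
\[
F(x)=x+\hat C^+\{f(x)-\hat Cx\}.
\]
Then $f=\hat CF$. On the ball $\|x\|\le4L$, with a prime denoting the Jacobian,
\[
F(x)=x+n^{-1/2}\tilde Q(x)+O(L^3/N),\qquad F'(x)=I_d+n^{-1/2}\tilde Q'(x)+O(L^2/N).
\]
In particular $\|F(x)-x\|\le1$ and $\|F'(x)-I_d\|\le1/2$ there. So $F$ is a diffeomorphism on this ball, and by the contraction principle its image contains the ball of radius $3L$.

For $\|y\|\le3L$ we have
\begin{align*}
F^{-1}(y)&=y-n^{-1/2}\tilde Q(y)+O(L^3/N),\\
\det F'\{F^{-1}(y)\}&=1+n^{-1/2}\,\mathrm{div}\,\tilde Q(y)+O(L^2/N).
\end{align*}
Restrict $\psi$ to the ball $\|x\|\le4L$. At such $y$, the density of its image under $F$ is
\[
\psi(y)-n^{-1/2}\,\mathrm{div}(\phi_{0,\hat V}\tilde Q)(y)+O(L^4/N).
\]
The regions omitted carry mass $O(1/N)$. Hence the image of $\psi$ under $F$ is within $cL^{d+4}/N\le cN^{-\beta}$, in total variation, of $\psi-n^{-1/2}\mathrm{div}(\phi_{0,\hat V}\tilde Q)$. Integration by parts and the identity $\hat C\tilde Q=Q$ show that the image of the latter under $\hat C$ has Fourier transform (\ref{Psi}). This proves (a).

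By (\ref{boundary}) and closure under translations, $(\partial B)^\epsilon$ meets every unit ball of $\R^q$ in measure at most $c\epsilon$. The set $F(I)$ has bounded diameter, so $\Leb\{y\in F(I):\hat Cy\in(\partial B)^\epsilon\}\le c\epsilon$. Since $|\det F'|\ge2^{-d}$, part (b) follows. \hfill$\square$

\subsection{Step 2: removal of the smoothing}

Let $\|x\|\le L$ and $\|z\|\le L$, and put $y=x+\zeta(z)$. Then $\|\zeta(z)\|\le N^{1/2}L/R\le c$. On the segment from $x$ to $y$ we therefore have $\|f'-JC\|\le cN^{-1/2}(W+\|y\|)$. Also $C\zeta(z)=R^{-1}Cz$, because $C$ vanishes on the orthogonal complement of $M$. Consequently, for some constant $c_1$,
\[
\|f(y)-f(x)\|\le c_1(W+\|y\|)\|z\|/R .
\]
For $B\in\mathcal B$ define
\[
\tau(y)=\frac{R\,\dist\{f(y),\partial B\}}{c_1(W+\|y\|)},\qquad
\omega(y)=\frac{1\{\|y\|\le2L\}}{1+\tau(y)^2}.
\]
If exactly one of $f(x)$ and $f(y)$ lies in $B$, the segment joining them meets $\partial B$, and so $\tau(y)\le\|z\|$. It follows that, for all $x$ and $z$, and with $y=x+\zeta(z)$,
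\[
|1_B\{f(x)\}-1_B\{f(y)\}|\le(1+\|z\|^2)\,\omega(y)+1\{\|x\|>L\}+1\{\|z\|>L\}.
\]
Integrate this inequality over $z$ against $\kappa_0$. Then integrate over $x$, first against the distribution of $S^*$ and then against $|\psi|$. Writing $\bar\psi(y)=E|\psi\{y-\zeta(Z_1)\}|$, we obtain
\begin{align*}
\left|P^*(T^*\in B)-\int1_B(f)\,\pi_0\right|&\le c\int\omega\,\pi_1+c/N,\\
\left|\int1_B(f)\,\psi-\int1_B(f)\,\psi_0\right|&\le c\int\omega\,\bar\psi+c/N .
\end{align*}
Since $0\le\omega\le1$ and $|\psi_1|\le\bar\psi$, Lemma 3 and Lemma 4(a) now give
\begin{equation}
|P^*(T^*\in B)-\hat\Psi(B)|\le c\int\omega\,\bar\psi+cN^{-\beta}.
\label{almost}
\end{equation}

To bound the integral, tile $\R^d$ by unit cubes $I$ with centres $y_I$. If $I$ meets the ball of radius $2L$, Lemma 4(b) gives $\Leb\{y\in I:\tau(y)<r\}\le cr(W+\|y_I\|)/R$ for all $r>0$. Therefore
\[
\int_I\omega\le\int_0^\infty\Leb\{y\in I:\tau(y)<r\}\,\frac{2r\,dr}{(1+r^2)^2}\le\frac{c(W+\|y_I\|)}{R}.
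\]
Next, $|\psi(x)|\le c(1+\|x\|)^{-d-2}$ and $1+\|y\|\le(1+\|y-\zeta(Z_1)\|)(1+\|Z_1\|)$. As $Z_1$ has all moments finite, $\bar\psi(y)\le c(1+\|y\|)^{-d-2}$. Summing over the cubes gives
\[
\int\omega\,\bar\psi\le cW/R\le cKWn^{-\beta}.
\]
Together with (\ref{almost}), this proves part (ii).

For part (i), repeat the argument with the populations in place of the samples and with $W=1$. The bound in Lemma 2 then follows directly from (\ref{regular}).

For part (iii), note that the coefficients of $\hat p$ are smooth functions of $\hat C$, of the coefficients of $Q$, of the ratios $n_j/n$, and of the sample moments of order at most $3$. On $\mathcal E$ they differ from the coefficients of $p$ by at most $cLN^{-1/2}$. If $\hat\Sigma=\Sigma=I_q$, the total variation of $\hat\Psi-\Psi$ is therefore at most $cL/N\le cN^{-\beta}$. Now apply parts (i) and (ii). \hfill$\square$

\section{Proof of Theorem 2}

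An open half-space is an increasing union of balls, and a closed half-space is the complement of an open one. It is therefore enough to treat half-spaces.

In this section put $\theta_j=n_j/(Ns_j)$ and $O=\mathrm{diag}(O_1,\ldots,O_k)$, and let $\Gamma=\Theta O\Z^d$. The blocks $\bar X_j$ and $\bar X_j^*$ lie in $(s_j/n_j)O_j\Z^{d_j}$. Hence
\begin{equation}
Nz^\top\bar X\in\Z\quad\textrm{and}\quad Nz^\top\bar X^*\in\Z\qquad\textrm{for every}\ z\in\Gamma .
\label{dual}
\end{equation}
We shall prove (i) and (ii) whenever
\begin{equation}
\Gamma\cap\eta\mathcal T=\{0\}.
\label{empty}
\end{equation}

This suffices for both assertions of the theorem. For fixed $s$, Proposition 1(b) with $G_j=O_j/s_j$ shows that (\ref{empty}) fails for a proportion at most $cK^{-\alpha}$ of the designs, where $\alpha=\delta\alpha_0$. For a fixed design, the map $s\mapsto\theta$ is uniformly bi-Lipschitz, so Proposition 1(a) shows that (\ref{empty}) fails on a set of $s$ of measure at most $cK^{-\alpha}$. Given a sequence of designs, Fatou's lemma gives the same bound for the set of $s$ at which (\ref{empty}) fails for all but finitely many members. Letting $K\to\infty$ through the integers yields the last assertion.

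\subsection{Construction of a lattice point}

Condition (\ref{empty}) excludes lattice points from a small multiple of $\mathcal T$. We show that it forces one to lie in a prescribed part of a larger multiple.

\medskip
\noindent\textbf{Lemma 5}. \textit{If (\ref{empty}) holds, there are $\xi\in H$ and $z=C^\top\xi+z^\perp\in\Gamma$ such that}
\[
U\le\xi_0^\top\xi\le\|\xi\|\le c\eta^{-d}U\qquad\textit{and}\qquad
\|z^\perp\|\le\frac{\xi_0^\top\xi}{6(kn)^{1/2}} .
\]

\noindent\textbf{Proof of Lemma 5}. The space $\mathcal F=\bigoplus_jC_j^\top H$ has dimension $r=\gamma\dim H$. By the choice of the $O_j$, the set $\Gamma\cap\mathcal F$ is a lattice of full rank in $\mathcal F$, with covolume at most $c$. Let $A_{\mathcal F}$ act on $\mathcal F$ by multiplying $C^\top H$ by $1/U$ and its orthogonal complement by $1/w$. Its determinant is $w^{-r}N^{-(\dim H)/2}=1$.

If $z\in\mathcal F$ and $\|A_{\mathcal F}z\|\le\eta$, then $\|z\|\le\eta U$ and $\dist(z,M)\le\eta w$, so $z\in\eta\mathcal T$. By (\ref{empty}), the first successive minimum of $A_{\mathcal F}(\Gamma\cap\mathcal F)$ is therefore at least $\eta$. By Minkowski's second theorem the last is at most $c\eta^{1-r}$. So every point of $\mathcal F$ is within distance $\rho=c\eta^{-d}\ge1$ of this lattice.

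Let $m$ be a large constant, and choose $z\in\Gamma\cap\mathcal F$ with $\|A_{\mathcal F}(z-m\rho UC^\top\xi_0)\|\le\rho$. Write the orthogonal projection of $z$ onto $C^\top H$ as $C^\top\xi$. Then
\[
\|\xi-m\rho U\xi_0\|\le c\rho U\qquad\textrm{and}\qquad\|z^\perp\|\le\rho w=\rho UN^{-1/2},
\]
where $c$ does not depend on $m$. If $m$ is large enough, then $\xi_0^\top\xi\ge m\rho U/2$, and all the stated inequalities follow because $n\le k\Lambda N$. \hfill$\square$

\medskip
Put $u=\xi/\|\xi\|$ and $\ell=n^{1/2}/(N\|\xi\|)$. By Lemma 5,
\begin{equation}
n^{-\beta}/(cK)\le\ell\le cn^{-\beta}.
\label{ell}
\end{equation}

\subsection{Proof of part (i)}

Take $b=-n^{1/2}z^\perp/\|\xi\|$, so that $\|b\|\le1/(6k^{1/2})$. For $g=g_b$ we have the identity
\[
u^\top T^*-1=\frac{u^\top CS^*-n^{-1/2}b^\top S^*-1}{1+n^{-1/2}b^\top S^*}
=\frac{z^\top S^*/\|\xi\|-1}{1+b^\top(\bar X^*-\bar X)} .
\]
The support of each population has diameter less than $3$, so the denominator lies in $[1/2,3/2]$. By (\ref{dual}), the numerator lies in a fixed translate of $\ell\Z$. Such a translate misses at least one of the intervals $(0,\ell/2)$ and $(-\ell/2,0)$. Hence $u^\top T^*$ never takes a value in one of the intervals $(1,1+\ell/3)$ and $(1-\ell/3,1)$.

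On $\mathcal E$, the marginal density of $\hat\Psi$ in the direction $u$ is at least $1/c$ on $[0,2]$. So $\hat\Psi$ assigns mass at least $\ell/c$ to a slab of $P^*$-probability zero. A slab is the difference of two half-spaces, and therefore $\hat\Delta(g_b)\ge\ell/c$. The same argument, with $n^{1/2}(\bar X-\mu)$ in place of $S^*$, gives $\Delta(g_b)\ge\ell/c$. Now use (\ref{ell}). \hfill$\square$

\subsection{Proof of part (ii)}

For $g=g_\circ$ we have
\[
\xi^\top T^*=\{C^\top\xi+(\xi_0^\top\xi)(\bar X-\mu)\}^\top S^* .
\]
The point $\mu+z^\perp/(\xi_0^\top\xi)$ is within $n^{-1/2}$ of $\mu$. Let $y$ be a possible value of $\bar X$ within $c/N$ of this point. The event $\{\bar X=y\}$ prescribes $k$ multinomial vectors, each within $cN^{1/2}$ of its mean. By Stirling's formula its probability is at least $n^{-d/2}/c$. It is contained in $\mathcal E$, because all raw sample moments are affine functions of $\bar X$.

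On this event $\xi^\top T^*=(z+v)^\top S^*$, where $\|v\|\le c\|\xi\|/N$. Put $t=2\pi/\ell$. By (\ref{dual}), $tz^\top S^*/\|\xi\|\in2\pi\Z$. Hence, using (\ref{delta}),
\[
|E^*\exp(itu^\top T^*)-1|\le\frac{t\|v\|}{\|\xi\|}E^*\|S^*\|\le\frac{c\|\xi\|}{N^{1/2}}\le cL^dw\to0 .
\]
On the other hand $t\to\infty$, so the Fourier transform of $\hat\Psi$ at $tu$ tends to $0$.

Let $\sigma$ be the distribution of $u^\top T^*$ minus the corresponding marginal of $\hat\Psi$. We have shown that $|\int e^{itx}\sigma(dx)|\ge1/2$ for large $N$. By Chebyshev's inequality there is a constant $m$ such that $|\sigma|$ has mass at most $1/4$ outside $(-m,m]$. The distribution function of $\sigma$ is bounded in absolute value by $\hat\Delta(g_\circ)$. Integration by parts over $(-m,m]$ therefore gives
\[
1/4\le(2+2mt)\,\hat\Delta(g_\circ).
\]
Thus $\hat\Delta(g_\circ)\ge\ell/c$ on $\{\bar X=y\}$, and (\ref{ell}) completes the proof. \hfill$\square$

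\section{Further discussion}

\noindent 1. Some designs must be excluded from Theorem 1. If the data and $C$ are integer-valued and the sample sizes are equal, then $CS^*$ lies on a lattice with span of order $n^{-1/2}$, whatever the value of $\gamma$.

\medskip
\noindent 2. Suppose that the populations with $j\in\mathcal J$ do satisfy Cram\'er's condition, and that $H_0=\{\xi:C_j^\top\xi=0\ \textrm{for all}\ j\in\mathcal J\}$ is nonzero. Then Theorem 1 and Theorem 2(i) hold with the minimum in (\ref{gamma}) restricted to $H\subseteq H_0$. To see this, note that $1-|\chi_j(u)|^2\ge\min(\|u\|^2,1)/c$ for $j\in\mathcal J$. A vector $v$ violating (\ref{regular}) thus has $\|v_j\|\le c(L/N)^{1/2}$ for these $j$, and so lies within $c\eta w$ of $C^\top H_0$. In Lemma 1 we then apply Proposition 1 with $C^\top H_0$ in place of $M$ and $c\eta$ in place of $\eta$. In Lemma 5 we have $z_j=z_j^\perp=0$ for $j\in\mathcal J$, so only the other populations need have the form (\ref{pop}). The worst-case remainder therefore stays larger than $n^{-1}$ as long as some linear combination of the statistic involves, to first order, none of the smooth populations.

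\medskip
\noindent 3. Theorem 2 is a worst-case result. Particular statistics can have smaller remainders, as the sums of Decrouez and Hall (2013) show. For a statistic that does not depend on the design, we have not determined the best remainder when $\lambda\le d/2$. Nor do we claim a lower bound for the bootstrap error in Theorem 1(iii). For given $\lambda$ the proofs use only finitely many moments, and we have not tried to minimize their number.

\medskip
\noindent 4. Two further connections should be acknowledged. Dolgopyat and Fernando (2023) used the space of lattices to describe the Edgeworth error for a single sum whose summands have finitely many, randomly placed, atoms. Extremal ratios of dimensions resembling (\ref{gamma}) occur as Diophantine exponents in Aka et al.\ (2018), whose proofs also use quantitative non-divergence. Here the only free parameters are the $k$ sample sizes. This leads to the block subspaces in Proposition 1, and it is the reason why no arithmetic condition on $C$ or on the populations is needed.

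\begin{thebibliography}{99}
\bibitem{abrs} Aka, M., Breuillard, E., Rosenzweig, L. and de Saxc\'e, N. (2018). Diophantine approximation on matrices and Lie groups. \textit{Geom. Funct. Anal.} \textbf{28}, 1--57.
\bibitem{ap} Angst, J. and Poly, G. (2017). A weak Cram\'er condition and application to Edgeworth expansions. \textit{Electron. J. Probab.} \textbf{22}.
\bibitem{bg} Bhattacharya, R.N. and Ghosh, J.K. (1978). On the validity of the formal Edgeworth expansion. \textit{Ann. Statist.} \textbf{6}, 434--451.
\bibitem{br} Bhattacharya, R.N. and Rao, R.R. (1976). \textit{Normal Approximation and Asymptotic Expansions}. Wiley, New York.
\bibitem{bhw} Booth, J.G., Hall, P. and Wood, A.T.A. (1994). On the validity of Edgeworth and saddlepoint approximations. \textit{J. Multivariate Anal.} \textbf{51}, 121--138.
\bibitem{dh13} Decrouez, G. and Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. \textit{Bernoulli} \textbf{19}, 1268--1293.
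\bibitem{dh14} Decrouez, G. and Hall, P. (2014). Split sample methods for constructing confidence intervals for binomial and Poisson parameters. \textit{J. Roy. Statist. Soc. B} \textbf{76}, 949--975.
\bibitem{df} Dolgopyat, D. and Fernando, K. (2023). An error term in the central limit theorem for sums of discrete random variables. \textit{Int. Math. Res. Not.}
\bibitem{es} Esseen, C.-G. (1945). Fourier analysis of distribution functions. \textit{Acta Math.} \textbf{77}, 1--125.
\bibitem{hz} Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \textit{Period. Math. Hungar.} \textbf{8}, 197--211.
\bibitem{ha} Hall, P. (1992). \textit{The Bootstrap and Edgeworth Expansion}. Springer, New York.
\bibitem{ho} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} \textbf{58}, 13--30.
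\bibitem{km} Kleinbock, D.Y. and Margulis, G.A. (1998). Flows on homogeneous spaces and Diophantine approximation on manifolds. \textit{Ann. of Math.} \textbf{148}, 339--360.
\bibitem{si} Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. \textit{Ann. Statist.} \textbf{9}, 1187--1195.
\bibitem{so} Song, K. (2018). A uniform-in-$P$ Edgeworth expansion under weak Cram\'er conditions. arXiv:1806.01431.
\bibitem{wo} Wood, A.T.A. (2025). A multivariate generalization of Hall's Theorem for Edgeworth expansions of bootstrap distributions. arXiv preprint, December 2025.
\end{thebibliography}

\end{document}
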